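# The Smallest Valid p-Value for Independence Testing with M-Dependent Temporal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Serial dependence limits how much evidence two time series can provide against their independence. This paper determines that limit when, under the null, both series are stationary and one is $M$-dependent, with $M\to\infty$ and $M=o(n)$. Fix a dependent, stationary, mixing alternative whose mutual information is finite between past and future and between simultaneous observations. Let $I$ be its mutual information rate. We prove that the smallest attainable valid p-value is
$$\exp\Big\{-(1+o(1))\,\frac{n}{1/I+M/\log n}\Big\}.$$
The lower bound covers every test, including tests that know the alternative. It is attained by a rank test that is valid in finite samples and needs only $M$. When both null series are $M$-dependent, the exponent is the same if $M/\log n$ tends to $0$ or $\infty$, or if one series is a coordinatewise function of the other. In the remaining cases it is at most twice as large.

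## 1 Introduction

Studies of temporal data often test many pairs of series at once, so only very small p-values lead to discoveries. Those p-values must remain valid although each series depends on its own past. We ask how small a valid p-value can be when that dependence has range $M$.

For independent and identically distributed (i.i.d.) pairs, the answer is classical. The best p-value from $n$ observations is $e^{-(1+o(1))nI}$, where $I$ is the mutual information. Tomamichel and Hayashi (2018) and Lapidoth and Pfister (2018) obtain finer error exponents on finite alphabets with unknown null marginals.

For time series, most guarantees concern a fixed significance level. Chwialkowski and Gretton (2014) calibrate a kernel statistic by time shifts. Shen et al. (2024) assume a maximum dependence lag $M=o(n)$ and permute $B\le n/M$ blocks, which resolves p-values down to $1/B!$. The shift tests of Harris (2020) and Yuan and Shou (2024) are valid in finite samples under stationarity alone, with p-values no smaller than order $1/n$. Yao and Zhou (2026) identify a spectral boundary for consistent testing of ergodic processes. Ryabko and Astola (2006) give valid tests for Markov nulls of known order. To our knowledge, the optimal exponent for an $M$-dependent null with growing $M$ has not been determined.

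In this paper, we determine it to first order. Suppose that one null series is $M$-dependent, that $M\to\infty$ with $M=o(n)$, and that the alternative satisfies the mixing and finite-information assumptions of Section 3.1. Then the optimal exponent is
$$\Phi_n=\frac{n}{1/I+M/\log n}=\frac{n}{M+(\log n)/I}\cdot\log n. \tag{1}$$
The second form explains the formula. A window of one series of length $(\log n)/I$ is just long enough to identify its partner among the windows of the other series. A correct identification contributes $\log n$ to the exponent, and the next independent window starts $M$ steps later. Our main result is that no test can extract more from the observations in between. The proof constructs exactly $M$-dependent processes that imitate the alternative on stretches of length nearly $M+(\log n)/I$.

In this setting, memory costs nothing to first order exactly when $M=o(\log n)$. For $M=n^\gamma$ with $0<\gamma<1$, block permutation reaches at most a fraction $1-\gamma$ of the optimal exponent. We also treat nulls in which both series are $M$-dependent, and memory proportional to $n$.

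## 2 Method

### 2.1 Hypotheses and the Optimal Exponent

We observe $Z_t=(X_t,Y_t)\in\mathbb R^p\times\mathbb R^q$ for $t=1,\dots,n$. Logarithms are natural, and stationarity is strict. A stationary series $Y$ is *$M$-dependent* if $(Y_t)_{t\le0}$ is independent of $(Y_t)_{t>M}$. We consider two null hypotheses:

- $\mathcal H_0(M)$: $X$ and $Y$ are independent stationary processes, and $Y$ is $M$-dependent.
- $\mathcal H_0'(M)$: in addition, $X$ is $M$-dependent.

The first restricts the memory only of the series that a block permutation test rearranges. Laws in the second satisfy the null hypothesis and the maximum-lag assumption of Shen et al. (2024) exactly, with maximum lag $M+1$.

A p-value is *valid* if, under every null law and for every $\alpha$, it is at most $\alpha$ with probability at most $\alpha$. For an alternative $P$ and a fixed power $\beta\in(0,1)$, define the optimal exponent
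$$\mathcal E_n=-\log\ \inf_{\varphi:\ \mathbb E_P\varphi\ge\beta}\ \ \sup_{Q\in\mathcal H_0(M)}\mathbb E_Q\varphi ,$$
where $\varphi=\varphi(Z_{1:n})\in[0,1]$ ranges over all randomized tests. Define $\mathcal E_n'$ in the same way from $\mathcal H_0'(M)$. Clearly $\mathcal E_n\le\mathcal E_n'$.

### 2.2 Main Algorithm

Write $X[t]=(X_t,\dots,X_{t+b-1})$ for a window of length $b$, and likewise $Y[t]$.

**Input:** The data, the range $M$, a window length $b\le n$, and a measurable real-valued dependence measure $\tau$ on pairs of windows.

**Step 1:** Put $N=n-b+1$ and $d=M+b$. Among positive integers $k,s$ with $s\le d$ and $s+(k-1)d\le N$, choose a pair maximizing $k\log(ks)$. Retain the $ks$ starting times
$$\mathcal T=\{u+jd:\ 1\le u\le s,\ 0\le j<k\}.$$

**Step 2:** For each $t\in\mathcal T$, rank the true partner of $Y[t]$:
$$r_t=\#\{u\in\mathcal T:\ \tau(X[u],Y[t])\ge\tau(X[t],Y[t])\}.$$

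**Step 3:** With $H=\sum_{i=1}^{ks}1/i$, compute
$$T=\frac1s\sum_{t\in\mathcal T}\log\frac{ks}{H\,r_t}.$$

**Output:** The p-value $\min(1,e^{-T})$.

The algorithm uses at most $n^2$ evaluations of $\tau$ and no resampling.

### 2.3 Choice of Dependence Measure

Any $\tau$, such as distance correlation, gives a valid test. To obtain the optimal exponent without knowing the alternative, we average over a countable family.

Enumerate as $(h_i,f_i)_{i\ge1}$ all pairs of the following kind: $h$ is a positive integer, and $f:(\mathbb R^p)^h\times(\mathbb R^q)^h\to\mathbb Q$ is constant on the cells of a finite rectangular grid with rational cut points. For $b=mh_i$, split each window into $m$ consecutive segments of length $h_i$, and let $\tau$ be the sum of $f_i$ over the $m$ aligned pairs of segments. Call the resulting statistic $T_{i,m}$, and set
$$\hat p_n=\min\Bigg\{1,\ \Big(\sum_{i\le n}\ \sum_{m\le n/h_i}\frac{e^{T_{i,m}}}{2^i\,m(m+1)}\Big)^{-1}\Bigg\}. \tag{2}$$
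This p-value depends only on the data and $M$. In particular, it needs no bound on the lag at which the two series interact.

## 3 Supporting Theory

We first list the assumptions, then state the guarantees for the test and the matching lower bounds. All proofs are in the Appendix.

### 3.1 Assumptions

Write $\mathrm{MI}$ for mutual information, and let $I_n=\mathrm{MI}(X_{1:n};Y_{1:n})$. In Theorems 2–5, the alternative $P$ is fixed and satisfies the following.

- **(A1)** $(Z_t)$ is stationary and mixing in the ergodic-theoretic sense, and the processes $X$ and $Y$ are not independent.
- **(A2)** $D=\mathrm{MI}\big((Z_t)_{t\le0};(Z_t)_{t\ge1}\big)$ is finite.
- **(A3)** $I_1$ is finite.

Lemma 2 shows that the mutual information rate $I=\lim I_n/n$ then exists and lies in $(0,\infty)$. Provided the two series are dependent, the assumptions hold for i.i.d. pairs with finite mutual information, for irreducible aperiodic finite Markov chains, and for stable Gaussian vector autoregressions with nonsingular noise. The alternative need not be $M$-dependent.

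### 3.2 Validity and Attainment

**Theorem 1 (Finite-Sample Validity).** *For all $n$, $M$, $b$ and $\tau$, we have $\mathbb E\,e^T\le1$ under $\mathcal H_0(M)$. Consequently, $\min(1,e^{-T})$ and $\hat p_n$ are valid.*

**Theorem 2 (Attainment).** *Assume (A1)–(A3), $M\to\infty$ and $M=o(n)$. For every $\eta>0$,*
$$P\big(\hat p_n\le e^{-(1-\eta)\Phi_n}\big)\to1 .$$

Theorem 1 uses Hoeffding's (1963) splitting of an $M$-dependent sequence into independent subsequences, and (2) is an average of e-values (Vovk and Wang, 2021). The role of $\log n$ as the information needed to match records is familiar from database alignment (Dai, Cullina and Kiyavash, 2019).

### 3.3 Lower Bounds

The next theorem is the main result.

**Theorem 3 (Optimal Exponent).** *Assume (A1)–(A3), $M\to\infty$ and $M=o(n)$. For every $\beta\in(0,1)$,*
$$\mathcal E_n=(1+o(1))\,\Phi_n .$$
*In particular, any p-values $p_n$ that are valid under $\mathcal H_0(M)$ satisfy $P(p_n\le e^{-(1+\eta)\Phi_n})\to0$ for every $\eta>0$.*

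Restricting the memory of the other series as well has a limited effect.

**Theorem 4 (Two $M$-Dependent Series).** *Under the assumptions of Theorem 3,*
$$(1-o(1))\,\Phi_n\le\mathcal E_n'\le(1+o(1))\min\Big\{nI,\frac{n\log n}{M}\Big\}\le(2+o(1))\,\Phi_n .$$
*Moreover, $\mathcal E_n'=(1+o(1))\Phi_n$ in each of the following cases:*

1. *$M/\log n\to0$;*
2. *$M/\log n\to\infty$;*
3. *under $P$, either $Y_t=\zeta(X_t)$ or $X_t=\zeta(Y_t)$ for a measurable function $\zeta$.*

The difficult regime is $M\asymp\log n$. There, our null process reads blocks from a dictionary of $k$ entries, so reproducing the data costs about $\log k$ per block. Blocks longer than $M$ would seem to violate $M$-dependence. However, deleting $M$ consecutive observations from a block slightly shorter than $M+(\log n)/I$ leaves too little information to identify the entry. The two ends are therefore only weakly dependent. This is a form of soft covering (Wyner, 1975).

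Lemma 4 then turns weak dependence into exact $M$-dependence while preserving stationarity, at negligible cost. It uses inclusion–exclusion in the tradition of Shearer (1985) and Scott and Sokal (2005). Related algebraic constructions of finitely dependent processes appear in Aaronson et al. (1989) and Holroyd and Liggett (2016).

### 3.4 Memory Comparable to the Sample Size

Beyond the range $M=o(n)$, the best p-value is polynomial in $n$, and its degree changes in integer steps.

**Theorem 5 (Long Memory).** *Assume (A1)–(A3) and $n/M\to\lambda\in[0,\infty)$, where $\lambda$ is not a positive integer. Then $\mathcal E_n/\log n$ and $\mathcal E_n'/\log n$ converge to $\lfloor\lambda\rfloor+1$, and $-\log\hat p_n/\log n$ converges to the same limit in $P$-probability.*

## 4 Examples

**Identical binary series.** Let $X_t=Y_t$ be i.i.d. fair bits. Two independent fair-bit series agree with probability $2^{-n}$. If $M\sim c\log_2n$ with $c>0$, the best valid p-value under either null is
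$$2^{-(1+o(1))\,n/(1+c)}.$$
Allowing a memory of only $\log_2n$ steps thus halves the exponent.

**Linear dependence.** Shen et al. (2024) simulate $X_t=\phi Y_{t-1}+\epsilon_t$ and $Y_t=\phi X_{t-1}+\eta_t$. Take independent standard normal noises and $0<|\phi|<1$. Each series alone is an autoregression with innovation variance $1+\phi^2$, so $I=\log(1+\phi^2)$. Under $\mathcal H_0(M)$, half of the exponent $nI$ is lost at $M\sim\log n/\log(1+\phi^2)$.

**Block permutation.** With $B\le n/M$ blocks, the fraction of rearrangements scoring at least as high as the data is at least $1/B!$. Its exponent is therefore at most $(n/M)\log(n/M)$, whatever the statistic. For $M\sim n^\gamma$ with $0<\gamma<1$, this is $(1-\gamma+o(1))\Phi_n$. For $M\sim0.3n$, at most three blocks fit and the permutation p-value is at least $1/6$. Theorem 5 gives $\hat p_n=n^{-4+o_P(1)}$ and shows that the degree $4$ is optimal.

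## 5 Conclusion

For $M\to\infty$ with $M=o(n)$ and alternatives satisfying (A1)–(A3), formula (1) is the first-order limit on evidence against $\mathcal H_0(M)$. A single rank test reaches it for all these alternatives.

Several questions remain. First, under $\mathcal H_0'(M)$ with $M\asymp\log n$ and noisy dependence, we determine the exponent only within a factor of two. Second, the optimality results are asymptotic, and we have not studied the small-sample power of (2). Third, our validity guarantee uses exact $M$-dependence. The corresponding exponent for nulls with a prescribed mixing rate is not addressed here.

## References

- Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Annals of Probability* 17.
- Chwialkowski, K. and Gretton, A. (2014). A kernel independence test for random processes. *ICML*.
- Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*.
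- Gray, R. M. (2011). *Entropy and Information Theory*, 2nd ed. Springer.
- Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum of Mathematics, Pi* 4.
- Lapidoth, A. and Pfister, C. (2018). Testing against independence and a Rényi information measure. arXiv:1805.11059.
- Ryabko, B. and Astola, J. (2006). Universal codes as a basis for time series testing. arXiv:cs/0602084.
- Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118.
- Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5.
- Shen, C., Chung, J., Mehta, R., Xu, T. and Vogelstein, J. T. (2024). Independence testing for temporal data. *Transactions on Machine Learning Research*. arXiv:1908.06486.
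- Tomamichel, M. and Hayashi, M. (2018). Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. *IEEE Transactions on Information Theory* 64.
- Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.
- Yao, S. and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.
- Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biology* 22.

# APPENDIX

## A Supporting Lemmas

We use standard properties of relative entropy (Gray, 2011): the chain rule, data processing, the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, and convergence of relative entropy along an increasing generating sequence of $\sigma$-fields. The law of $Z_{1:n}$ is $P_n$, with marginals $P_n^X$ and $P_n^Y$.

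### A.1 Cutting the Alternative

To *cut* a finite time interval at $j$ places is to replace its law $P$ by the law $\tilde P$ under which the $j+1$ consecutive pieces keep their distributions but are independent.

**Lemma 1.** *After $j$ cuts, $\mathrm{KL}(P\|\tilde P)\le jD$. Moreover:*

- *(a) $\mathbb E_P|\log(dP/d\tilde P)|\le jD+1$;*
- *(b) $\mathbb E_P\varphi\cdot\log(1/\mathbb E_{\tilde P}\varphi)\le jD+\log2$ for $0\le\varphi\le1$;*
- *(c) $\mathbb E_P\log G\le jD+\log\mathbb E_{\tilde P}G$ for bounded $G\ge1$.*

*The same bounds hold for $X$ or $Y$ alone.*

*Proof.* By the chain rule, the relative entropy is a sum of $j$ mutual informations, each between one piece and all earlier pieces. Each is at most $D$. Part (a) follows because the negative part of a log-likelihood ratio has mean at most $1/e$. Part (b) is data processing to a binary outcome. Part (c) is the variational inequality. ∎

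**Lemma 2.** *The information density $\iota_n=\log\frac{dP_n}{d(P_n^X\otimes P_n^Y)}$ exists and is integrable. The limit $I=\lim I_n/n$ exists, $0<I<\infty$, and*
$$|I_n-nI|\le2D,\qquad\mathbb E|\iota_n-nI|=o(n).$$

*Proof.* Cut at every place. By Lemma 1 and (A3), $P_n$ is absolutely continuous with respect to a product of an $X$-law and a $Y$-law, hence with respect to $P_n^X\otimes P_n^Y$. For any $j$ cuts, almost surely
$$\iota_n-\sum_{\text{pieces}}\iota(\text{piece})=\log\frac{dP}{d\tilde P}-\log\frac{dP^X}{d\tilde P^X}-\log\frac{dP^Y}{d\tilde P^Y}.$$
The right side has $L^1$ norm at most $3(jD+1)$ and mean in $[-2jD,jD]$. This gives integrability and $|I_{a+b}-I_a-I_b|\le2D$. Thus $I_n+2D$ is subadditive and $I_n-2D$ is superadditive. Hence $I$ exists, is finite, and satisfies $|I_n-nI|\le2D$.

Next cut into pieces of a fixed length $h$ and a remainder. Mixing makes the $h$-step shift ergodic, so the $L^1$ ergodic theorem gives
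$$\limsup_n\mathbb E|\iota_n/n-I_h/h|\le3D/h.$$
Letting $h\to\infty$ proves the $L^1$ statement.

If $I=0$, then $\sup_nI_n\le2D$, so $P\ll P^X\otimes P^Y$ on path space. The product of two mixing laws is ergodic. A stationary law that is absolutely continuous with respect to an ergodic stationary law equals it. This contradicts (A1). ∎

**Lemma 3.** *Let $\bar Q$ be a mixture of laws from a null class. Suppose that $\bar Q\ge e^{-\Lambda}P$ as measures on the first $n'\ge n$ observations, where $\Lambda\le z_n+o_P(n)$ under $P$. Then the optimal exponent for that class is at most $z_n+o(n)$.*

*Proof.* For every $z$, a test with power at least $\beta$ has size at least $\mathbb E_{\bar Q}\varphi\ge e^{-z}\{\beta-P(\Lambda>z)\}$. Take $z=z_n+\varepsilon n$ with $\varepsilon>0$ arbitrary. ∎

### A.2 Constructing Exactly Finitely Dependent Processes

**Patchworks.** Let $R$ be a law on words of length $\ell\ge2$. Mark each integer independently with probability $1/\ell$, and attach an independent word from $R$ to each mark. At time $t$, find the latest mark $u\in(t-\ell,t]$ and output letter $t-u+1$ of its word. Output $0$ if there is no such mark. This *patchwork of $R$* is stationary and $(\ell-1)$-dependent.

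If $J$ is an interval with $|J|\le k\ell$, and $S\subseteq J$ has $k$ elements, then
$$\Pr(\text{the set of marks in }J\text{ is }S)\ge\ell^{-k}(1-1/\ell)^{k(\ell-1)}\ge(e\ell)^{-k}. \tag{3}$$
In particular, the law of the patchwork on $[1,k\ell]$ is at least $(e\ell)^{-k}R^{\otimes k}$.

The next two lemmas allow words longer than the dependence range.

**Lemma 4 (Thinning).** *Let $U$ be a stationary process in a Euclidean space $\mathcal U$, and let $m\ge1$ and $K\ge1$. Suppose the joint law of $(U_t)_{t\le0}$ and $(U_t)_{t>m}$ is at most $K$ times the product of their laws. Put $\delta=1/(32Km)$. Then there is a stationary $m$-dependent process $V$ with values in $\mathcal U\cup\{*\}$ such that*
$$\Pr(V_S\in A,\ V_t=*\text{ for all }t\in J\setminus S)=\delta^{|S|}(1-\delta)^{|J\setminus S|}\Pr(U_S\in A) \tag{4}$$
*whenever $J$ is a finite interval, consecutive elements of $S\subseteq J$ differ by at most $m$, and $A\subseteq\mathcal U^S$ is measurable.*

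*Proof.* The *clusters* of a finite set of integers are its maximal runs in which consecutive elements differ by at most $m$. Let $\mu_S$ be the law of $U_S$. For $S\subseteq W$, put
$$\mu_S^W=\bigotimes_{C\text{ a cluster of }W}\mu_{C\cap S}.$$
Define a signed measure $\nu_J$ on $(\mathcal U\cup\{*\})^J$ as follows. On the part where the set of coordinates different from $*$ is exactly $S$, it equals
$$\nu_{J,S}=\sum_{S\subseteq W\subseteq J}(-1)^{|W\setminus S|}\delta^{|W|}\mu_S^W .$$

*Consistency and dependence.* Let $f_t$, $t\in S$, be bounded functions vanishing at $*$. Inclusion–exclusion gives
$$\int\prod_{t\in S}f_t\,d\nu_J=\sum_{S\subseteq W\subseteq J}\delta^{|W|}\Big(\int\prod_{t\in S}f_t\,d\mu_S^W\Big)\sum_{S\subseteq S'\subseteq W}(-1)^{|W\setminus S'|}=\delta^{|S|}\int\prod_{t\in S}f_t\,d\mu_S^S .$$
Every bounded function of one coordinate is a constant plus a function vanishing at $*$, so these integrals determine $\nu_J$. The last expression equals $1$ for $S=\emptyset$, does not depend on $J$, and is translation invariant. It also factors across gaps larger than $m$. If the $\nu_J$ are nonnegative, Kolmogorov's theorem therefore gives a stationary $m$-dependent process.

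*Positivity.* The case $S=\emptyset$ is immediate. Otherwise, let $C_1,\dots,C_r$ be the clusters of $S$. The gap between $C_i$ and $C_{i+1}$ contains $g_i\ge m$ integers. Call a subset of this gap a *bridge* if adding it joins the two clusters, and put
$$c_i=(1-\delta)^{-g_i}\sum_{\text{bridges }W'}(-\delta)^{|W'|}.$$
A bridge with $j$ points has $j\ge1$ and forces $g_i\le2jm$. There are at most $m^j$ such bridges. Since $(1-\delta)^{2m}\ge1/2$,
$$|c_i|\le\sum_{j\ge1}(2m\delta)^j\le\frac1{8K}.$$
Hence $\theta_i=c_i/(1-c_i)$ satisfies $|\theta_i|\le1/(7K)$.

The measure $\mu_S^W$ depends on $W$ only through the set $\Gamma$ of bridged gaps. Denote it by $\mu^\Gamma$. Summing separately over each gap and over the remaining sites gives
$$\nu_{J,S}=\delta^{|S|}(1-\delta)^{|J\setminus S|}\prod_{i<r}(1-c_i)\sum_{\Gamma\subseteq\{1,\dots,r-1\}}\Big(\prod_{i\in\Gamma}\theta_i\Big)\mu^\Gamma . \tag{5}$$
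For $r=1$, this is (4).

Let $\rho_{i,j}$ be the density of $\mu_{C_i\cup\dots\cup C_j}$ with respect to $\mu_{C_i}\otimes\dots\otimes\mu_{C_j}$. Iterating the hypothesis gives $0\le\rho_{i,j}\le K^{j-i}$. Form the last sum in (5) from the first $j$ clusters only, and let $z_j$ be its density with respect to $\mu_{C_1}\otimes\dots\otimes\mu_{C_j}$. Put $z_0=1$. Sorting terms by the number $a$ of consecutive bridged gaps at the right end gives
$$z_j=z_{j-1}+\sum_{a=1}^{j-1}\theta_{j-a}\cdots\theta_{j-1}\,\rho_{j-a,j}\,z_{j-a-1}.$$
If $z_i\ge z_{i-1}/2>0$ for all $1\le i<j$, then $z_{j-a-1}\le2^az_{j-1}$, and so
$$z_j\ge z_{j-1}\Big(1-\sum_{a\ge1}(2/7)^a\Big)=\tfrac35z_{j-1}.$$
By induction $z_r>0$, which proves positivity. ∎

**Lemma 5 (Long Blocks).** *Let $Q$ be a law on segments of length $h$. Let $r>a\ge0$ be integers, and put $\ell=rh$. Let $R$ have density $\rho\ge1/2$ with respect to $Q^{\otimes r}$, and suppose that every marginal of $\rho$ on at most $a$ segments is at most $\kappa$, where $\kappa\ge1$. Put $m=(r-a+2)h$ and $\delta=1/(128\kappa\ell m)$. Then there is a stationary $(r-a+3)h$-dependent process whose law on $[1,k\ell]$ is, for every $k$, at least*
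$$\ell^{-1}\delta^{kr}(1-\delta)^{k\ell}\,R^{\otimes k}.$$

*Proof.* Concatenate independent blocks from $R$ and shift by a uniform phase in $\{0,\dots,\ell-1\}$. This gives a stationary process $Y^\circ$. Put $U_t=(Y^\circ_t,\dots,Y^\circ_{t+h-1})$.

The letters used by $(U_t)_{t\le0}$ and by $(U_t)_{t>m}$ are separated by $(r-a+1)h+1$ unused letters. These include at least $r-a\ge1$ whole segments. Given the phase, at most one block meets both sides. Within that block, the two sides meet disjoint sets $A_1,A_2$ of segments with $|A_1|+|A_2|\le a$. The corresponding marginals satisfy
$$R_{A_1\cup A_2}\le\kappa\,Q^{\otimes A_1}\otimes Q^{\otimes A_2}\le4\kappa\,R_{A_1}\otimes R_{A_2}.$$
Given the phase, the joint law of the two sides is therefore at most $4\kappa$ times the product of their laws. Averaging over the $\ell$ phases gives the hypothesis of Lemma 4 with $K=4\kappa\ell$.

Take $V$ from that lemma. At time $t$, find the latest $u\in(t-h,t]$ with $V_u\ne*$ and output letter $t-u+1$ of $V_u$. Output $0$ if there is no such $u$. The output is stationary and $(m+h)$-dependent.

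Apply (4) with $J=[1,k\ell]$ and $S=\{1,h+1,\dots,k\ell-h+1\}$. On this event the output on $J$ is $V_S$. The vector $U_S=Y^\circ_{1:k\ell}$ has law at least $\ell^{-1}R^{\otimes k}$, which gives the bound. ∎

The finite-dimensional laws above are explicit measurable functions of $R$, so they may be mixed over a random $R$.

## B Theorem Proofs

### B.1 Proof of Theorem 1

Condition on $X=x$, which does not change the law of $Y$. For a window $y$, let $r(t,y)$ be the rank in Step 2 with $y$ in place of $Y[t]$. Put $\psi_t(y)=1/(H\,r(t,y))$. The $i$-th highest score has rank at least $i$, so $\sum_{t\in\mathcal T}\psi_t(y)\le1$ for every $y$. By stationarity, the numbers $\pi_t=\mathbb E\psi_t(Y[t])=\mathbb E\psi_t(Y[1])$ have sum at most $1$.

For fixed $u$, the windows $Y[u+jd]$, $0\le j<k$, are independent. Hölder's inequality over the $s$ values of $u$, followed by the arithmetic–geometric mean inequality, gives
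$$\mathbb Ee^T=(ks)^k\,\mathbb E\prod_{u=1}^s\Big(\prod_{j=0}^{k-1}\psi_{u+jd}(Y[u+jd])\Big)^{1/s}\le(ks)^k\prod_{t\in\mathcal T}\pi_t^{1/s}\le1 .$$
The weights in (2) sum to at most $1$. Markov's inequality proves both validity claims. ∎

### B.2 Proof of Theorem 2

*Choice of score.* Fix $\varepsilon\in(0,1/4)$ and choose $h$ with $2D<\varepsilon hI$. Then $I_h>(1-\varepsilon)hI$ by Lemma 2. This inequality persists after $X_{1:h}$ and $Y_{1:h}$ are quantized on a sufficiently fine rational grid.

Let $g$ be the ratio of the joint cell probability to the product of the marginal cell probabilities, with $g=1$ where that product vanishes. For small $\xi>0$, round $\log\{(1-\xi)g+\xi\}$ down to rational values within $\xi$. This gives a member $(h,f)$ of our family with
$$\mathbb Ef(X_{1:h},Y_{1:h})\ge(1-\varepsilon)hI,\qquad\mathbb Ee^{f(x,Y_{1:h})}\le1\quad\text{for every }x. \tag{6}$$
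Take $m=\lceil\log n/((1-2\varepsilon)hI)\rceil$ and $b=mh$. By the ergodic theorem, $\tau(X[t],Y[t])\ge\log n$ with probability $1-o(1)$, uniformly in $t$.

*The ranks.* On that event, $r_t$ is at most
$$G_t=2b+\#\{u\in\mathcal T:\ |u-t|\ge b,\ \tau(X[u],Y[t])\ge\log n\}.$$
Cut at the boundaries of the $m$ segments of window $t$, using at most $m+1$ cuts. Under $\tilde P$, (6) and Markov's inequality show that each $u$ is counted with probability at most $1/n$. Thus $\mathbb E_{\tilde P}G_t\le2b+1$. Since always $r_t\le n$, Lemma 1(c) gives
$$\mathbb E_P\log r_t\le(m+1)D+\log(2b+1)+o(\log n)\le(2\varepsilon+o(1))\log n .$$

*The p-value.* Put $k_*=\lceil N/d\rceil$, so that $k\le k_*$. Apply Markov's inequality to the nonnegative variable $s^{-1}\sum_t\log r_t$. Both $\log H$ and the negative logarithm of the weight of this score in (2) are $O(\log\log n)$. Hence, for any sequence $M$,
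$$-\log\hat p_n\ge k\log(ks)-(\sqrt\varepsilon+o(1))\,k_*\log n \tag{7}$$
with probability at least $1-2\sqrt\varepsilon-o(1)$.

If $M=o(n)$, the feasible pair $(\lfloor N/d\rfloor,d)$ shows that $k\log(ks)\ge(1-o(1))k_*\log n$. Also
$$k_*\log n\sim\frac{n\log n}{M+b}\ge(1-2\varepsilon-o(1))\,\Phi_n .$$
Since $\hat p_n$ does not depend on $\varepsilon$, letting $\varepsilon\downarrow0$ proves the theorem. ∎

### B.3 Three Bounds on the Optimal Exponent

**Proposition 1.** *If $M\to\infty$, then $\mathcal E_n'\le nI+o(n)$.*

*Proof.* Put $\ell=\min(M+1,\lfloor\sqrt n\rfloor)$ and $k=\lceil n/\ell\rceil$. Take independent patchworks of $P_\ell^X$ and $P_\ell^Y$. Their joint law belongs to $\mathcal H_0'(M)$. By (3), on $[1,k\ell]$ it is at least $(e\ell)^{-2k}\tilde P^X\otimes\tilde P^Y$, with a cut every $\ell$ steps. Lemma 3 applies with
$$\Lambda=2k\log(e\ell)+\iota_{k\ell}+\log\frac{dP^X}{d\tilde P^X}+\log\frac{dP^Y}{d\tilde P^Y}.$$
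By Lemmas 1(a) and 2, this is $nI+o_P(n)$. ∎

**Proposition 2.** *Let $M\to\infty$ and fix $\varepsilon\in(0,1/2)$. Put $\ell=\min(M+1,2n)$, $w=\lfloor\varepsilon\ell\rfloor$ and $k=\lceil n/(\ell-w)\rceil$. Then $\mathcal E_n'\le k\log n+O(k)$.*

*Proof.* Draw a dictionary of $k$ independent copies of $Z_{1:\ell}$. Given the dictionary, let $X$ and $Y$ be independent patchworks in which each mark selects a uniform entry. The first reads the $X$-part of that entry, and the second reads the $Y$-part. This defines a mixture $\bar Q$ of laws in $\mathcal H_0'(M)$.

Consider the $w^k$ sets $S=\{s_1,\dots,s_k\}$ with
$$s_j\in(j-1)(\ell-w)+\{2-w,\dots,1\}.$$
They lie in $J=[2-w,n]$, and $|J|\le k\ell$. Each has $s_1\le1$, has its other points in $[2,n]$, and satisfies $0<s_{j+1}-s_j<\ell$ and $n-s_k<\ell$.

By (3), both patchworks have mark set $S$ in $J$ with probability at least $(e\ell)^{-2k}$. Given this, they select the same sequence of $k$ distinct entries with probability $k!/k^{2k}\ge(ek)^{-k}$. These events are disjoint for different $S$ and independent of the dictionary. Conditional on the event for $S$, the observations have law $P_n$ cut just before $s_2,\dots,s_k$.

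By Lemma 1(b), a test with power at least $\beta$ therefore satisfies
$$\mathbb E_{\bar Q}\varphi\ge w^k(e\ell)^{-2k}(ek)^{-k}\,e^{-(kD+\log2)/\beta}.$$
For large $n$, we have $w\ge\varepsilon\ell/2$ and $k\ell\le4n$. The right side is thus at least $n^{-k}e^{-O(k)}$. ∎

For the third bound, suppose $M/\log n\to c\in(0,\infty)$. Fix an integer $v\ge5$, and define
$$\gamma=cI/v,\qquad a=\lceil1/\gamma\rceil-1,\qquad r=a+v-3,$$
$$h=\lfloor M/v\rfloor,\qquad\ell=rh,\qquad k=\lceil n/\ell\rceil,\qquad n'=k\ell.$$
The integers $a$ and $r$ do not depend on $n$. We have
$$hI\sim\gamma\log n,\qquad\log k\sim\log n,\qquad a\gamma<1<r\gamma,\qquad(r-a+3)h\le M. \tag{8}$$
Since $(a+1)\gamma\ge1$, we also have
$$k\log k\le(1+o(1))\,\frac{n}{1/I+c-4c/v}. \tag{9}$$
Divide a word $x$ of length $n'$ into $k$ blocks $x_j$ of length $\ell$. Divide each block into $r$ segments $x_{ji}$ of length $h$.

**Proposition 3.** *In this setting, for large $n$ there are stationary $M$-dependent laws $\nu_x$ for the second series, indexed measurably by $x\in(\mathbb R^p)^{n'}$, with two properties. First, $\nu_x$ is unchanged when the $k$ blocks of $x$ are permuted. Second, on $[1,n']$,*
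$$P^X(dx)\,\nu_x(dy)\ge e^{-\Lambda(x,y)}P(dx,dy),\qquad\Lambda\le k\log k+o_P(n).$$

*Proof.* *Construction.* Let $Q=P_h^Y$. Let $g$ be a finite version of $dP_h/d(P_h^X\otimes Q)$ whose $Q$-integral in the second argument is always $1$. For $A\subseteq[r]=\{1,\dots,r\}$ and a block $\omega=(\omega_1,\dots,\omega_r)$, put
$$F_A(\omega)=\frac1k\sum_{j=1}^k\prod_{i\in A}g(x_{ji},\omega_i).$$
Then $F_{[r]}$ is a probability density with respect to $Q^{\otimes r}$, and its marginal on $A$ is $F_A$. With $\kappa=\log n$, define
$$\mathcal G_x=\{\omega:\ F_A(\omega)\le\kappa\text{ whenever }|A|\le a\},$$
$$\rho_x=\tfrac12F_{[r]}\mathbf 1_{\mathcal G_x}+1-\tfrac12\int_{\mathcal G_x}F_{[r]}\,dQ^{\otimes r}.$$
The function $\rho_x$ is a probability density and is at least $1/2$. For $|A|\le a$, its marginal on $A$ is at most $\tfrac12F_A\mathbf 1\{F_A\le\kappa\}+1\le\kappa$.

Let $\nu_x$ be the law supplied by Lemma 5. It is $M$-dependent by (8), and it is symmetric in the blocks of $x$. Here $\delta^{-1}=O(\log^3n)$ and $k=O(n/\log n)$. The constant in Lemma 5 is therefore $e^{-O(k\log\log n)}=e^{-o(n)}$, and it does not depend on $x$. The required measure inequality holds with
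$$\Lambda=o(n)+\iota_{n'}+\log\frac{dP_{n'}^Y}{dQ^{\otimes kr}}-\sum_{j=1}^k\log\rho_X(Y_j), \tag{10}$$
where $Y_j$ now denotes block $j$. By Lemmas 1(a) and 2, the terms before the sum total $n'I+o_P(n)$.

*Most true blocks lie in $\mathcal G_X$.* Write $\iota_{ji}=\log g(X_{ji},Y_{ji})$. Fix $j$ and cut at the boundaries of the $r$ segments of block $j$, using at most $r+1$ cuts. Let $|A|\le a$.

Under $\tilde P$, the terms of $F_A(Y_j)$ from blocks other than $j$ have total mean at most $1$. The remaining term is $k^{-1}\exp\sum_{i\in A}\iota_{ji}$. By Lemma 2 and (8), it is at most $n^{a\gamma-1+o_P(1)}$, which tends to $0$ in probability. Markov's inequality and a union bound over at most $2^r$ sets $A$ give $\tilde P(Y_j\notin\mathcal G_X)\to0$. The number of cuts is bounded, so Lemma 1(b) gives
$$\max_jP(Y_j\notin\mathcal G_X)\to0. \tag{11}$$

*The likelihood.* If $Y_j\in\mathcal G_X$, then $\rho_X(Y_j)\ge(2k)^{-1}\exp\sum_i\iota_{ji}$. Otherwise $\rho_X(Y_j)\ge1/2$. Hence
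$$\sum_j\log\rho_X(Y_j)\ge\sum_j\mathbf 1\{Y_j\in\mathcal G_X\}\sum_i\iota_{ji}-k\log(2k).$$
By Lemma 2 and (11), uniformly in $j$,
$$\mathbb E\Big|\mathbf 1\{Y_j\in\mathcal G_X\}\sum_i\iota_{ji}-\ell I\Big|\le r\,\mathbb E|\iota_h-hI|+\ell I\,P(Y_j\notin\mathcal G_X)=o(\ell).$$
The sum in (10) is therefore at least $n'I-k\log k-o_P(n)$, as required. ∎

### B.4 Proof of Theorem 3

Rejecting when $\hat p_n\le e^{-(1-\eta)\Phi_n}$ gives $\mathcal E_n\ge(1-o(1))\Phi_n$, by Theorems 1 and 2.

For the converse, it suffices to work along subsequences on which $M/\log n\to c\in[0,\infty]$. Recall that $\mathcal E_n\le\mathcal E_n'$. If $c=0$, then $\Phi_n\sim nI$ and Proposition 1 applies. If $c=\infty$, then $\Phi_n\sim n\log n/M$ and Proposition 2 applies with $\varepsilon\downarrow0$.

Suppose $0<c<\infty$. Draw $x$ from $P_{n'}^X$. Given $x$, let $X$ be the patchwork of the single word $x$, and independently let $Y$ have law $\nu_x$. Each such pair belongs to $\mathcal H_0(M)$. By (3), $X_{1:n'}=x$ with probability at least $1/(en')$. Proposition 3 shows that the mixture is at least $(en')^{-1}e^{-\Lambda}P$. Lemma 3 and (9) give
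$$\mathcal E_n\le(1+o(1))\,\frac{n}{1/I+c-4c/v}.$$
Now let $v\to\infty$.

Finally, for a valid $p_n$, the test that rejects when $p_n\le e^{-(1+\eta)\Phi_n}$ has size at most $e^{-(1+\eta)\Phi_n}$. Its power is therefore eventually below every fixed $\beta>0$. ∎

### B.5 Proof of Theorem 4

The displayed inequalities follow from Theorem 3, Propositions 1 and 2, and the identity $1/\Phi_n=1/(nI)+M/(n\log n)$. They imply cases 1 and 2.

For case 3, symmetry allows us to assume $Y_t=\zeta(X_t)$. Passing to subsequences and using cases 1 and 2, we may also assume $M/\log n\to c\in(0,\infty)$. We use the notation of Proposition 3.

By (A3), $\mathrm{MI}(Y_1;Y_1)<\infty$, so the observations $Y_t$ are discrete. The pairs of processes $(Y,X)$ and $(Y,Y)$ both satisfy (A1)–(A3). Both have information density $\iota_h=-\log Q(Y_{1:h})$, and hence both have rate $I$. Apply Proposition 3 to each. For words $w$ in the alphabet of $Y$, we obtain $M$-dependent laws $\nu_w'$ for $X$ and $\nu_w''$ for $Y$ such that
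$$P^Y(y)\,\nu_y'(dx)\ge e^{-\Lambda'}P(dx,y),\qquad\nu_y''(y)\ge e^{-\Lambda''}.$$
Both $\Lambda'$ and $\Lambda''$ are at most $k\log k+o_P(n)$.

Draw $w$ from $Q^{\otimes kr}$ and use the null law $\nu_w'\otimes\nu_w''\in\mathcal H_0'(M)$. Let $\mathcal N(y)$ be the number of distinct words obtained by permuting the $k$ blocks of $y$. Keep only these words in the mixture. By block symmetry,
$$\bar Q(dx,y)\ge\mathcal N(y)\,Q^{\otimes kr}(y)\,\nu_y'(dx)\,\nu_y''(y)\ge\mathcal N(y)\,\frac{Q^{\otimes kr}(y)}{P^Y(y)}\,e^{-\Lambda'-\Lambda''}P(dx,y).$$
The logarithm of the ratio is $o_P(n)$ by Lemma 1(a).

To bound $\mathcal N$, cut at the segment boundaries of block $j$ as before. Under $\tilde P$, this block equals some other block with probability at most
$$\tilde P\big(Q^{\otimes r}(Y_j)>1/n\big)+k/n.$$
This tends to $0$, because $-\log Q^{\otimes r}(Y_j)=(r\gamma+o_P(1))\log n$ and $r\gamma>1$. Lemma 1(b) transfers the conclusion to $P$, uniformly in $j$. The number $k'$ of blocks occurring exactly once is therefore $k(1-o_P(1))$. It follows that
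$$\log\mathcal N(Y)\ge\log(k'!)=k\log k-o_P(n).$$
Lemma 3 now gives $\mathcal E_n'\le2k\log k-k\log k+o(n)$. Apply (9) and let $v\to\infty$. ∎

### B.6 Proof of Theorem 5

For sufficiently small $\varepsilon$, the integer $k$ in Proposition 2 eventually equals $\lfloor\lambda\rfloor+1$. Thus
$$\mathcal E_n\le\mathcal E_n'\le(\lfloor\lambda\rfloor+1)\log n+O(1).$$
As in Section B.4, this also bounds $-\log\hat p_n/\log n$ above by $\lfloor\lambda\rfloor+1+o_P(1)$.

For the other direction, use the score of Section B.2. Since $b=O(\log n)$, we have $N/d\to\lambda$, so eventually $k_*=\lfloor\lambda\rfloor+1$. The pair $(k_*,\,N-\lfloor\lambda\rfloor d)$ is feasible in Step 1, and its second entry is of order $n$. Hence $k\log(ks)\ge k_*\log n-O(1)$. Letting $\varepsilon\downarrow0$ in (7) gives
$$-\log\hat p_n\ge(\lfloor\lambda\rfloor+1-o_P(1))\log n .$$
By Theorem 1, thresholding $\hat p_n$ gives the matching lower bound on $\mathcal E_n$. ∎
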